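# Stability Under Numerics and Shadowing of Sigmoid Perceptron Learning for Generic Data and Generic Anchored Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract** Bielecki and Ombach proved that perceptron learning is generically stable under numerics and robust. Their genericity refers to the space of all gradient fields, and the generic set they use misses the unregularized square error of a network with a hidden layer, whatever the data. We prove genericity within the class of perceptrons. The network has at least two inputs, any depth and widths, and analytic saturating activations such as tanh or the logistic function. The criterion is, for instance, the square error or the cross-entropy, and every weight has its own decay rate and its own anchor. For almost all rates and anchors, the gradient flow is Morse–Smale for an open and dense set of learning sequences. For each compactly supported distribution whose inputs have a density given the label, and almost all rates and anchors, a sample of size $J$ gives a Morse–Smale flow with probability at least $1-Ce^{-cJ}$. After a cut-off outside an arbitrarily large ball, every Runge–Kutta method with a small step, including gradient descent, is then conjugate to the exact flow and is bishadowing. An example shows that the anchors cannot be omitted.

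**Keywords** Morse–Smale system · Topological conjugacy · Shadowing · Inverse shadowing · Perceptron learning process · Melnikov function · Runge–Kutta methods

**Mathematics Subject Classification** 37D15 · 37C20 · 37C50 · 65L06 · 68T07

## 1 Introduction

A multilayer perceptron is trained by a numerical method for the gradient equation of its error function. Two questions arise: whether the method reproduces the dynamics of the equation, and whether small computational errors matter. For Morse–Smale gradient flows both have good answers, by the conjugacy theorems of Garay (1996) and Li (1997, 1999) and by shadowing theory (Pilyugin 1999). Bielecki and Ombach (2011, Theorem 3.1) concluded that a compactified learning process is generically stable under numerics and robust.

In that theorem the potential may be perturbed by an arbitrary function of the weights. A perturbed potential need not be the error of any network, and the distinction is essential. The unregularized square error of a network with a hidden layer is never a Morse function, and its flow is never shadowing (Proposition 4.1). One therefore wants the Morse–Smale property for typical values of the quantities that occur in training, namely the data and the regularization parameters.

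The results known to us concern the critical points only. Bottman et al. (2023) showed that generic weight-dependent decay rates make the error a Morse function. Mei et al. (2018) showed that a large sample inherits the Morse property from the expected error. Orvieto and Lucchi (2019) proved shadowing for optimization algorithms under assumptions that provide hyperbolicity. We know of no earlier theorem giving transversality of the stable and unstable manifolds of a multilayer network for typical data.

Our main result, Theorem 3.1, is such a theorem. It applies to networks with at least two inputs and analytic saturating activations, trained with generic anchored weight decay. The Morse–Smale property holds for an open and dense set of learning sequences. It also holds with probability exponentially close to one for samples from any given compactly supported distribution with conditional input densities. No transversality is assumed for the expected error. These assertions, parts (a)–(c) of the theorem, are the new content. Part (d) derives the numerical consequences from classical results. It conjugates single steps of the method, where Bielecki and Ombach conjugate a high iterate, and it gives an error bound for all times.

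The difficulty is that moving one training example changes the potential everywhere, so a saddle connection cannot be broken by a local perturbation. We show that the Melnikov integral of a connection is a nonconstant function of the input vector. To see this, we send the input to infinity in a direction which, at the terminal saddle, saturates all first-layer neurons but one. The end of the connection then contributes an irrational power of the size of the input, and everything else contributes rational powers.

Several ingredients are borrowed. The use of adjoint solutions and Sard's theorem is standard; see Brunovský and Poláčik (1997) and Joly and Risler (2023). Irrational ratios of eigenvalues were combined with analyticity by Brunovský and Raugel (2003) and Joly (2005) for wave equations. Behaviour at large inputs is a classical tool for identifying networks (Sussmann 1992). Grohs and Trödler (2026) proved linear independence of the derivatives of a tanh network with respect to its weights at a single regular point, whereas we must exclude cancellation along whole orbits.

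Section 2 collects the classical facts. Section 3 contains the theorem and its proof. Section 4 discusses its use and the need for the penalty.

## 2 Mathematical Foundations

In Sects. 2.1 and 2.2, $\mathcal M$ is a compact smooth manifold without boundary, with Riemannian distance $\varrho$.

### 2.1 Topological Conjugacy

**Definition 2.1** Diffeomorphisms $f,g$ of $\mathcal M$ are *topologically conjugate* if $f\circ\alpha=\alpha\circ g$ for some homeomorphism $\alpha$. A diffeomorphism or a flow is *Morse–Smale* if its nonwandering set consists of finitely many hyperbolic fixed points and periodic orbits whose stable and unstable manifolds meet transversally.

**Theorem 2.2** (Palis 1969; Palis and Smale 1970) *Morse–Smale diffeomorphisms and Morse–Smale vector fields form $C^1$-open sets. A Morse–Smale diffeomorphism is conjugate to every diffeomorphism that is sufficiently $C^1$-close to it.*

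We also use two familiar facts. The time-$T$ maps, $T>0$, of a Morse–Smale flow without periodic orbits are Morse–Smale. The chain recurrent points of a Morse–Smale diffeomorphism are periodic.

### 2.2 Shadowing

A sequence $(y_k)_{k\in\mathbb Z}$ is a *$\delta$-pseudo-orbit* of $f$ if $\varrho(f(y_k),y_{k+1})\le\delta$ for all $k$. A *continuous $\delta$-method* is a family of pseudo-orbits given by continuous maps $\chi_k:\mathcal M\to\mathcal M$ in one of two ways. Either $\varrho(\chi_k,f)\le\delta$ uniformly and $y_{k+1}=\chi_k(y_k)$, or $\chi_0=\mathrm{id}$, $\varrho(f\circ\chi_k,\chi_{k+1})\le\delta$ uniformly, and $y_k=\chi_k(y_0)$. These form the class $\Theta$ of Bielecki and Ombach (2011).

**Definition 2.3** The map $f$ is *robust*, or *bishadowing*, if for each $\varepsilon>0$ there is $\delta>0$ with the following two properties. Every $\delta$-pseudo-orbit stays within $\varepsilon$ of some orbit (shadowing). Every orbit stays within $\varepsilon$ of some pseudo-orbit of any given continuous $\delta$-method (inverse shadowing).

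**Theorem 2.4** (Pilyugin 1999, 2002; Bielecki and Ombach 2004) *A Morse–Smale diffeomorphism is robust. Moreover, there are $C,\delta_0>0$ such that, for $\delta\le\delta_0$, each of its $\delta$-pseudo-orbits stays within $C\delta$ of an orbit.*

### 2.3 Transversality

Let $L$ be a smooth function on $\mathbb R^n$. A *connection* is a nonconstant solution $\gamma$ of $\dot w=-\nabla L(w)$ that tends to nondegenerate critical points $\gamma(\pm\infty)$. Its adjoint equation is

$$\dot\psi=\nabla^2L(\gamma(t))\,\psi. \tag{1}$$

**Theorem 2.5** (see Palmer 1984) *A vector is orthogonal at $\gamma(0)$ to both $W^u(\gamma(-\infty))$ and $W^s(\gamma(+\infty))$ if and only if it is the initial value of a solution of (1) that is bounded on $\mathbb R$. Such solutions decay exponentially at both ends.*

**Definition 2.6** A *tangency* is a pair $(\gamma,\psi)$, where $\gamma$ is a connection and $\psi$ is a nonzero bounded solution of (1). We call $L$ *Morse–Smale* if its critical points are nondegenerate and it has no tangency. A *chain* is a nonempty list of tangencies $(\gamma^1,\psi^1),\dots,(\gamma^l,\psi^l)$ with $L(\gamma^i(+\infty))\ge L(\gamma^{i+1}(-\infty))$ for $i<l$.

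**Theorem 2.7** (Levinson; see Coddington and Levinson 1955, Chap. 3) *Let $A$ be a symmetric matrix with simple eigenvalues, and let $B(t)$ be a continuous matrix function integrable on $[0,\infty)$. Every nonzero solution of $\dot\zeta=(A+B(t))\zeta$ equals $e^{\kappa t}(v+o(1))$ as $t\to\infty$, where $Av=\kappa v$ and $v\ne0$.*

## 3 Learning Process of a Perceptron

Consider a fully connected perceptron with $d\ge2$ inputs, at least one hidden layer, and an affine output layer with $d'$ neurons. The widths are arbitrary, and each neuron has a bias. The vector $w\in\mathbb R^n$ lists all weights, including the biases, and $y(w,x)\in\mathbb R^{d'}$ is the response to the input $x$.

Examples $(x,z)$ are taken from $K=X\times Z$, where $X\subset\mathbb R^d$ is a closed ball and $Z\subset\mathbb R^{d'}$ is a compact set of labels. The error on one example is $e(w;x,z)=\ell(y(w,x),z)$. We make two assumptions.

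**(A1)** The activation of each hidden neuron is a nonconstant real analytic function on $\mathbb R$ whose derivative belongs to the Schwartz class.

**(A2)** The function $\ell$ is real analytic on $\mathbb R^{d'}\times\mathbb R^{d'}$, and $\langle y,\nabla_y\ell(y,z)\rangle\ge-C(1+|y|)$ for $z\in Z$. For each probability measure $\rho$ on $Z$ and each output index $o$, the function $y\mapsto\int\partial_{y_o}^2\ell(y,z)\,d\rho(z)$ is not identically zero.

Condition (A1) holds for tanh, the logistic function, erf and the Gaussian. Condition (A2) holds for the square error $\frac12|y-z|^2$ and, when $d'\ge2$, for the cross-entropy $\log\sum_o e^{y_o}-\langle y,z\rangle$. It also holds for $\frac12\sum_o(\sigma(y_o)-z_o)^2$ with $\sigma$ as in (A1), so sigmoid output neurons are included.

Let $\mathcal P$ be the space of probability measures on $K$, with the weak topology. A *learning sequence* $(x^j,z^j)_{j=1}^J$ is identified with its empirical measure. For $\nu\in\mathcal P$ put

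$$E_\nu(w)=\int e(w;x,z)\,d\nu,\qquad L_\nu(w)=E_\nu(w)+\frac12\sum_{j=1}^n\lambda_j(w_j-a_j)^2. \tag{2}$$

The *penalty* $(\Lambda,a)$ consists of the rates $\Lambda=\operatorname{diag}(\lambda_j)$, $\lambda_j>0$, and the anchor $a\in\mathbb R^n$. "Almost every penalty" refers to Lebesgue measure on $(0,\infty)^n\times\mathbb R^n$. The learning process is modelled by

$$\dot w=-\nabla L_\nu(w). \tag{3}$$

The functions $L_\nu$ are real analytic, and they depend continuously on $\nu$ in every $C^r$ norm on compact sets.

We call $\nu$ *proper* if no coordinate of $x$ vanishes $\nu$-almost everywhere. We call $\mu\in\mathcal P$ *diffuse* if it is absolutely continuous with respect to the product of Lebesgue measure on $X$ and its own label marginal. This covers regression with a joint density and classification with a density in each class. Diffuse measures are proper. We write $\hat\mu_J$ for the learning sequence formed by $J$ independent samples from $\mu$.

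Step 1 below provides a compact set $Q$, independent of $\nu$, which absorbs all solutions of (3). Take any ball $B(0,R)\supset Q$ and a smooth function $0\le\chi\le1$ equal to $1$ on $B(0,R+1)$ and to $0$ outside $B(0,R+2)$. Set

$$F_\nu(w)=-\chi(w)\nabla L_\nu(w)-(1-\chi(w))\,w. \tag{4}$$

Let $\phi_t$ be the flow of $F_\nu$, and let $\Psi_h$ be one step of a Runge–Kutta method of order $p\ge1$ for $F_\nu$. For small $h$, the restriction of $\Psi_h$ to $B(0,R)$ is the same method applied to (3). Both maps will be extended to the sphere $S^n=\mathbb R^n\cup\{\infty\}$.

**Theorem 3.1** *Let $d\ge2$, and assume (A1) and (A2).*

**(a)** *For almost every penalty, the set of $\nu$ for which $L_\nu$ is Morse–Smale is open in $\mathcal P$, and the learning sequences in this set are dense in $\mathcal P$.*

**(b)** *Let $\mu$ be diffuse. For almost every penalty there are $C,c>0$ such that, for all $J$,*

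$$\mathbb P\big(L_{\hat\mu_J}\text{ is Morse–Smale}\big)\ge1-Ce^{-cJ}.$$

*In particular, almost surely $L_{\hat\mu_J}$ is Morse–Smale for all large $J$.*

**(c)** *Let $\nu_*$ be proper, for instance a proper learning sequence of any length, and let $\mu$ be diffuse. For almost every penalty there are $t_0,C,c>0$ such that, for all $J$ and each $t\in(0,t_0]$, the function $L_{(1-t)\nu_*+t\hat\mu_J}$ is Morse–Smale with probability at least $1-Ce^{-cJ}$.*

**(d)** *Suppose that $L_\nu$ is Morse–Smale, and fix $R$, $\chi$ and the Runge–Kutta method. There are $h_0,C>0$ such that the following statements hold for $0<h\le h_0$.*

1. *The maps $\Psi_h$ and $\phi_h$ are topologically conjugate diffeomorphisms of $S^n$.*
2. *All maps $\Psi_h^j$, $j\ge1$, and $\phi_T$, $T>0$, are robust.*
3. *If $w^0,w^1,\ldots\in B(0,R)$ satisfy $|w^{k+1}-\Psi_h(w^k)|\le\delta\le h_0h$, then some solution $w(t)$ of (3) satisfies $|w^k-w(kh)|\le C(h^p+\delta/h)$ for all $k\ge0$.*

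**Remark 1** Taking $h=T/j$ in (d) gives the conjugacy of $\Psi_{T/j}^j$ with $\phi_T$ and the robustness of both maps. These are the conclusions of Bielecki and Ombach (2011, Theorem 3.1).

*Proof*

### Step 1. Compactification

Write $w=(W_1,\dots,W_D)$, where $W_i$ contains the weights and biases of layer $i$ and layer $D$ is the output layer. There are $R_1,\dots,R_D\ge1$ such that, for all $\nu$,

$$\langle W_i,\nabla_{W_i}L_\nu\rangle\ge1\quad\text{if } |W_i|\ge R_i \text{ and } |W_j|\le R_j\text{ for all } j>i. \tag{5}$$

Indeed, $y$ is linear in $W_D$ and the activations are bounded. Hence (A2) gives

$$\langle W_D,\nabla_{W_D}E_\nu\rangle=\int\langle y,\nabla_y\ell\rangle\,d\nu\ge-C'(1+|W_D|).$$

The penalty contributes a quadratic term, and this determines $R_D$. For $i<D$, the chain rule shows that $\nabla_{W_i}E_\nu$ is bounded once $W_{i+1},\dots,W_D$ are bounded. This determines $R_i$ by downward induction. The radii can be chosen locally uniformly in the penalty.

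Let $Q=\{w:|W_i|\le R_i\text{ for all }i\}$. Inequality (5) also holds with $-F_\nu$ in place of $\nabla L_\nu$. Treating the layers from the last to the first, we see that every solution of either equation enters the interior of $Q$ and stays there. In the same way, every solution bounded on $\mathbb R$ lies in $Q$. Thus the two equations have the same equilibria and connections.

In the chart $w/|w|^2$, the field $F_\nu$ extends smoothly to $S^n$ with a hyperbolic source at $\infty$. Since $L_\nu$ is a strict Lyapunov function on $Q$, the nonwandering set consists of the equilibria. By Theorem 2.5, $F_\nu$ is Morse–Smale exactly when $L_\nu$ is. Theorem 2.2 now shows that this is an open condition on $\nu$.

### Step 2. Choice of the Penalty

Let $m$ be the width of the first hidden layer, and let $\sigma_1,\dots,\sigma_m$ be its activations. For any vector $v\in\mathbb R^n$, denote by $u_i(v)\in\mathbb R^d$ and $b_i(v)\in\mathbb R$ the components corresponding to the input weights and the bias of the $i$th neuron of this layer. Denote the remaining components by $\omega(v)$. For a fixed label $z_0$ we can write

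$$e(w;x,z_0)=g(s_1,\dots,s_m,\omega(w)),\qquad s_i=u_i(w)\cdot x+b_i(w), \tag{6}$$

where $g$ is an analytic function of $\sigma_1(s_1),\dots,\sigma_m(s_m)$ and $\omega$. By (A1), the values $s_i=\pm\infty$ may be substituted in $g$.

**Lemma 3.2** *Let $\nu$ be proper and $z_0\in Z$. For almost every penalty, each critical point $q$ of $L_\nu$ has the following properties.*

- **(G1)** *The eigenvalues of $\nabla^2L_\nu(q)$ are simple and nonzero, and the ratio of any two different ones is irrational.*
- **(G2)** *We have $u_1(q)\ne0$, and $u_1(v)\notin\mathbb Ru_1(q)$ for each eigenvector $v$ of $\nabla^2L_\nu(q)$.*
- **(G3)** *If $q'$ is a critical point and $(i,q')\ne(1,q)$, then $u_i(q')\notin\mathbb Ru_1(q)$.*
- **(G4)** *For each choice of signs, the function $s\mapsto g(s,\pm\infty,\dots,\pm\infty,\omega(q))$ is nonconstant.*

*Proof* Put $E=E_\nu$. Join two weights $w_i,w_j$ by an edge if $\partial_i\partial_jE\not\equiv0$. We first show that this graph is connected.

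Let $\beta_o$ be the bias of output $o$. Let $w_j$ be a hidden bias, a weight between hidden neurons, or a weight from a hidden neuron to $o$. Choose a path from the first hidden layer to $o$ through the corresponding neuron or link. Give its links the weight $1$, and give all other links, including those from the inputs, the weight $0$. Then $y$ does not depend on $x$.

By means of the biases we can prescribe $y$ and the argument of every activation on the path. Choose the arguments so that $\sigma\sigma'\ne0$ along the path, and choose $y$ so that $\int\partial_{y_o}^2\ell\,d\nu\ne0$. Varying $w_j$ changes only the component $y_o$, and does so at a nonzero rate. Therefore $\partial_j\partial_{\beta_o}E\ne0$ at this point. This connects all weights except the input weights. The argument applies to any nonzero positive measure in place of $\nu$.

Now let $u_{ij}$ be the weight from input $j$ to neuron $i$, and suppose that it is not joined to $b_i$. Let $\nu'\neq0$ be the restriction of $\nu$ to $\{x_j\ne0\}$. Since $E-E_{\nu'}$ does not depend on $u_{ij}$, neither does $\partial_{b_i}E_{\nu'}$. The latter function tends to $0$ as $u_{ij}\to\infty$, by (A1) and dominated convergence. Hence it vanishes identically, which contradicts the previous paragraph. The graph is connected.

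*Conditions at one point.* A point $q$ is critical exactly when $a=q+\Lambda^{-1}\nabla E(q)$. The smooth map $(\Lambda,q)\mapsto(\Lambda,a)$ takes null sets to null sets. It therefore suffices to verify the conditions involving one point for almost every $(\Lambda,q)$, with the Hessian $A+\Lambda$, where $A=\nabla^2E(q)$.

The case $q'=q$ of (G3) holds for almost every $q$, because $d\ge2$. For (G4), fix $s$ with $\sigma_1'(s)\ne0$. The derivative in $s$ of the function in (G4) is analytic in $\omega$. It is not identically zero, as one sees by keeping a single path from neuron $1$ to an output, as above, and choosing $y$ with $\partial_{y_o}\ell(y,z_0)\ne0$. So (G4) holds for almost every $q$.

Replacing $\Lambda$ by $\Lambda+tI$ adds $t$ to all eigenvalues. A zero eigenvalue, or a rational ratio of two different eigenvalues, occurs for only countably many $t$. By Fubini's theorem, both are excluded almost everywhere.

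For almost every $q$ we have $u_{11}(q)\ne0$, and $A_{ij}\ne0$ on every edge of the graph. Fix such a $q$ and consider the nonzero functional

$$\pi(v)=u_{11}(q)u_{12}(v)-u_{12}(q)u_{11}(v).$$

We claim that, for almost every $\Lambda$, no eigenvector lies in $\ker\pi$. This gives (G2). It also gives simplicity of the spectrum, since a two-dimensional eigenspace would meet $\ker\pi$.

Suppose that $(A+\Lambda)v=\kappa v$ and $\pi(v)=0$, and let $I$ be the set of indices $j$ with $v_j\ne0$. If $I$ contains all indices, $v$ lies in the hyperplane $\ker\pi$. Otherwise some edge joins an index $i\notin I$ to $I$, and the $i$th equation $\sum_{j\in I}A_{ij}v_j=0$ confines $v$ to a hyperplane of $\mathbb R^I$. In either case the direction of $v$ ranges over a manifold of dimension $|I|-2$. For $j\in I$ we have $\lambda_j=\kappa-(Av)_j/v_j$. Thus $\Lambda$ is a smooth function of this direction, of $\kappa$, and of $(\lambda_i)_{i\notin I}$. These are $n-1$ parameters, and the claim follows.

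*The condition at two points.* Let $q\ne q'$ be critical points, and let $I=\{j:q_j\ne q_j'\}$. For $j\in I$,

$$\lambda_j=-\frac{\partial_jE(q)-\partial_jE(q')}{q_j-q_j'}.$$

So the penalty is a smooth function of the $2n$ variables $q$, $(q_j')_{j\in I}$ and $(\lambda_i)_{i\notin I}$. If $I$ contains all indices, a failure of (G3) confines these variables to a null set. Otherwise take an edge joining $i\notin I$ to $j\in I$. The variables satisfy the analytic equation $\partial_iE(q)=\partial_iE(q')$. This equation is nontrivial, because $\partial_j\partial_iE\not\equiv0$, so they again lie in a null set. In both cases the corresponding penalties form a null set. ∎

### Step 3. Limits of Tangencies

The *Melnikov function* of a chain is

$$M(x,z)=\sum_{i=1}^l\int_{\mathbb R}\big\langle\psi^i(t),\nabla_we(\gamma^i(t);x,z)\big\rangle\,dt. \tag{7}$$

The orbits lie in $Q$ and the $\psi^i$ are integrable. Hence $M$ is defined and real analytic for all $x\in\mathbb R^d$, and not only for $x\in X$.

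**Lemma 3.3** *Let $\nu_k\to\nu_*$, where $L_{\nu_*}$ has only nondegenerate critical points. Let $(\gamma_k,\psi_k)$ be a tangency of $L_{\nu_k}$ with $\sup|\psi_k|=1$, and let $M_k$ be its Melnikov function. Along a subsequence, $M_k$ converges in $C^1$ on compact sets to the Melnikov function of a chain of $L_{\nu_*}$.*

*Proof* Write $L_k=L_{\nu_k}$. The critical points of $L_{\nu_*}$ are finite in number. Choose $c>0$ and a union $B$ of small open balls around them such that, on $B$ and for large $k$,

$$|\nabla^2L_k\,v|\ge c|v|\ \text{ for all }v,\qquad \|\nabla^3L_k\|\,|\nabla L_k|\le c^2.$$

Let $T_k=\{t:\gamma_k(t)\notin B\}$, $H=\nabla^2L_k(\gamma_k)$ and $f=|\psi_k|^2$. Outside $T_k$,

$$f''=4|H\psi_k|^2+2\langle\dot H\psi_k,\psi_k\rangle\ge c^2f.$$

Since $0\le f\le1$ and $f\not\equiv0$, the maximum principle shows that $T_k\ne\emptyset$ and

$$|\psi_k(t)|^2\le2e^{-c\operatorname{dist}(t,T_k)}. \tag{8}$$

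For $t\in T_k$, the speed $|\dot\gamma_k(t)|$ is bounded below uniformly in large $k$. Also $|\ddot\gamma_k|\le C|\dot\gamma_k|$. Hence $L_k(\gamma_k)$ drops by a fixed positive amount on $[t,t+1]$. As $L_k$ is uniformly bounded on $Q$, the set $T_k$ is covered by a bounded number of intervals of length $2$. Passing to a subsequence, we find points $t_k^1<\dots<t_k^l$ of $T_k$ whose mutual distances tend to infinity, and such that $T_k$ lies within a fixed distance of them.

Along a further subsequence, $(\gamma_k,\psi_k)(t_k^i+\cdot)$ converges locally uniformly to a pair $(\gamma^i,\psi^i)$. Here $\gamma^i$ is a connection of $L_{\nu_*}$, since it lies in $Q$ and $\gamma^i(0)\notin B$, and $\psi^i$ is a bounded solution of its adjoint equation. Monotonicity of $L_k$ along $\gamma_k$ gives the ordering of levels required of a chain.

By (8), $|\psi_k|$ attains its maximum within a bounded distance of some $t_k^i$. So at least one $\psi^i$ is nonzero. Split the integral defining $M_k$ at the midpoints between consecutive $t_k^i$. Estimate (8) permits dominated convergence in each part, also for the derivatives in $(x,z)$. Discarding the pairs with $\psi^i=0$ gives the required chain. ∎

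### Step 4. The Melnikov Function Is Not Constant

Call a smooth function $A(t,s)$, $t\in[t_1,t_2]$, $s\in\mathbb R^m$, *saturating* if it is bounded together with all its derivatives, and each derivative involving $s_i$ is $O(|s_i|^{-N})$ for every $N$, uniformly in the other variables. The limits as $s_i\to\pm\infty$ then exist uniformly, with all derivatives.

**Lemma 3.4** *Let $A$ be saturating. Let $h_1,\dots,h_m$ be real analytic near $[t_1,t_2]$, none of them identically zero. There are an integer $N\ge1$ and $\Phi\in C^\infty[0,1]$ such that*

$$\int_{t_1}^{t_2}A\big(t,rh_1(t),\dots,rh_m(t)\big)\,dt=\Phi(r^{-1/N}),\qquad r\ge1.$$

*Proof* Functions of $r$ of this form constitute a vector space. We use a partition of unity and cut the interval at the finitely many zeros of the $h_i$. After a translation and possibly a reflection, we may then assume that the integral is over $t\ge0$, that $A$ vanishes for $t\ge t_0$, and that $h_i=t^{k_i}\tilde h_i(t)$, where $k_i\ge0$ and $\tilde h_i$ has no zeros on $[0,t_0]$. Order the indices so that $k_1\le\dots\le k_m$.

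The function $B(t,s)=A(t,s_1\tilde h_1(t),\dots,s_m\tilde h_m(t))$, extended by zero for $t\ge t_0$, is again saturating. Write

$$B(t,s)=B(t,\infty,\dots,\infty)+\sum_{j=1}^mB_j(t,s_j,\dots,s_m),$$

where

$$B_j=B(t,\infty,\dots,\infty,s_j,s_{j+1},\dots,s_m)-B(t,\infty,\dots,\infty,\infty,s_{j+1},\dots,s_m).$$

The function $B_j$ and all its derivatives decay faster than any power as $s_j\to+\infty$, uniformly in the other variables. We must integrate these terms with $s_i=rt^{k_i}$.

The first term gives a constant. If $k_j=0$, the integral of $B_j$ decays rapidly in $r$, together with all its derivatives, so it is a smooth function of $1/r\in[0,1]$. If $k_j\ge1$, put $\varepsilon=r^{-1/k_j}$ and $t=\varepsilon\tau$. The integral of $B_j$ becomes

$$\varepsilon\int_0^\infty B_j\big(\varepsilon\tau,\ \tau^{k_j},\ \varepsilon^{k_{j+1}-k_j}\tau^{k_{j+1}},\dots,\varepsilon^{k_m-k_j}\tau^{k_m}\big)\,d\tau.$$

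All exponents of $\varepsilon$ are nonnegative integers. Each $\varepsilon$-derivative of the integrand is bounded by a polynomial in $\tau$ times a rapidly decreasing function of $\tau$. So this expression is smooth on $0\le\varepsilon\le1$. ∎

**Lemma 3.5** *If (G1)–(G4) hold at all critical points of $L_\nu$, then $M(\cdot,z_0)$ is nonconstant for every chain of $L_\nu$.*

*Proof* Let $(\gamma^l,\psi^l)$ be the last member of the chain, and let $q=\gamma^l(+\infty)$. All other endpoints in the chain lie on higher levels of $L_\nu$, so they differ from $q$.

Both $\gamma^l-q$ and $\psi^l$ solve linear equations whose matrices converge exponentially, to $-\nabla^2L_\nu(q)$ and $\nabla^2L_\nu(q)$ respectively. By Theorem 2.7,

$$\gamma^l(t)-q=e^{-\kappa t}(v+o(1)),\qquad\psi^l(t)=e^{-\kappa't}(v'+o(1)), \tag{9}$$

where $v$ and $v'$ are eigenvectors of $\nabla^2L_\nu(q)$ with eigenvalues $\kappa>0$ and $-\kappa'<0$. By (G1), the number $\alpha=\kappa'/\kappa>0$ is irrational.

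By (G2) and (G3), there is $\xi\in\mathbb R^d$ such that

$$u_1(q)\cdot\xi=0,\qquad u_1(v)\cdot\xi=1,\qquad\theta:=u_1(v')\cdot\xi\ne0,$$

and $u_i(q')\cdot\xi\ne0$ for every critical point $q'$ and index $i$ with $(i,q')\ne(1,q)$. Indeed, we only have to avoid finitely many proper subspaces of $u_1(q)^\perp$ and then rescale.

Fix $\eta\in\mathbb R^d$, put $x=r\xi+\eta$, and let $r\to+\infty$. For a member $(\gamma,\psi)$ of the chain set

$$h_i(t)=u_i(\gamma(t))\cdot\xi,\qquad c_i(t)=u_i(\gamma(t))\cdot\eta+b_i(\gamma(t)).$$

By (6), the integrand in (7) is

$$\sum_{i=1}^m\big(r\,u_i(\psi)\cdot\xi+u_i(\psi)\cdot\eta+b_i(\psi)\big)\,\partial_{s_i}g+\omega(\psi)\cdot\nabla_\omega g, \tag{10}$$

with $g$ evaluated at $s_i=rh_i+c_i$ and $\omega=\omega(\gamma)$. Each $h_i$ is analytic and has a nonzero limit at $-\infty$. Choose $T$ so large that, on each tail $t\le-T$ or $t\ge T$, all $h_i$ are bounded away from zero, except for $h_1$ on the final tail of $\gamma^l$. By (9), we may also require $h_1(t)\ge\frac12e^{-\kappa t}$ on that tail.

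*The compact parts.* On $[-T,T]$, expression (10) has the form $rA_1(t,rh(t))+A_0(t,rh(t))$, where $A_0$ and $A_1$ are saturating by (A1). By Lemma 3.4, these parts together contribute $r\Phi(r^{-1/N})$ for some $N$ and some smooth $\Phi$.

*The ordinary tails.* On every tail except the final one, all $|s_i|$ grow at least linearly in $r$. So $\partial_{s_i}g$, and the difference between $\nabla_\omega g$ and its limit, are uniformly $O(r^{-k})$ for every $k$. Since $\psi$ is integrable, such a tail contributes a constant plus an error that is $O(r^{-k})$ for every $k$.

*The final tail.* With an error of the same kind, we may replace $s_2,\dots,s_m$ by their infinite limits. Let $G(s,\omega)=g(s,\pm\infty,\dots,\pm\infty,\omega)$ with the corresponding signs. Subtract the constant $\int_T^\infty\omega(\psi^l)\cdot\nabla_\omega G(+\infty,\omega(\gamma^l))\,dt$. What remains is

$$r\int_T^\infty\big(u_1(\psi^l)\cdot\xi\big)\,\partial_sG\big(rh_1+c_1,\omega(\gamma^l)\big)\,dt \tag{11}$$

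plus a term that, for any fixed $k>\alpha$, is bounded by

$$C\int_T^\infty e^{-\kappa't}(1+re^{-\kappa t})^{-k}\,dt=O(r^{-\alpha}).$$

In (11) substitute $\tau=re^{-\kappa t}$, so that $e^{-\kappa't}=(\tau/r)^\alpha$. For fixed $\tau$, (9) gives $rh_1\to\tau$ and $c_1\to c:=u_1(q)\cdot\eta+b_1(q)$. After division by $r^{1-\alpha}$, the new integrand is bounded by $C\tau^{\alpha-1}(1+\tau)^{-k}$. By dominated convergence, (11) equals $r^{1-\alpha}\big(\theta\kappa^{-1}I(c)+o(1)\big)$, where

$$I(c)=\int_0^\infty\tau^{\alpha-1}f(\tau+c)\,d\tau,\qquad f=\partial_sG(\cdot,\omega(q)).$$

Collecting the parts and absorbing the constants into $\Phi$, we obtain

$$M(r\xi+\eta,z_0)=r\,\Phi(r^{-1/N})+\theta\kappa^{-1}I(c)\,r^{1-\alpha}+o(r^{1-\alpha}). \tag{12}$$

Suppose that $M(\cdot,z_0)$ equals a constant $M_0$. With $\varepsilon=r^{-1/N}$, formula (12) says that the smooth function $M_0\varepsilon^N-\Phi(\varepsilon)$ equals $\theta\kappa^{-1}I(c)\varepsilon^{N\alpha}+o(\varepsilon^{N\alpha})$. Since $N\alpha$ is not an integer, Taylor's formula forces $I(c)=0$. As $\eta$ is arbitrary and $u_1(q)\ne0$, this holds for every real $c$.

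The function $f$ is rapidly decreasing. For an integer $k>\alpha$, the beta integral gives

$$0=\int_0^\infty s^{k-\alpha-1}I(c+s)\,ds=\frac{\Gamma(\alpha)\Gamma(k-\alpha)}{\Gamma(k)}\int_0^\infty\tau^{k-1}f(\tau+c)\,d\tau.$$

Differentiating $k$ times in $c$ yields $f\equiv0$, which contradicts (G4). ∎

### Step 5. Genericity

We need the usual parametric transversality argument, in the following form.

**Lemma 3.6** *Let $L_\theta=L_{\nu(\theta)}$ be a smooth family, with $\theta$ in an open subset $P$ of a Euclidean space. Suppose that all critical points are nondegenerate and that, for every tangency of every $L_\theta$,*

$$\int_{\mathbb R}\big\langle\psi,\partial_\theta\nabla L_\theta(\gamma)\big\rangle\,dt\ne0. \tag{13}$$

*Then $L_\theta$ is Morse–Smale for almost every $\theta\in P$.*

*Proof* The assertion is local in $\theta$, so we may assume that the critical points are finitely many smooth functions of $\theta$. For two different ones, $q^-$ and $q^+$, use the field (4) to form

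$$\mathcal W^-=\{(w,\theta):w\in W^u(q^-(\theta))\},\qquad\mathcal W^+=\{(w,\theta):w\in W^s(q^+(\theta))\}.$$

These are immersed manifolds on which the projection to $P$ is a submersion. We show that they are transversal.

Let a covector $(\psi_0,\varpi)$ annihilate both tangent spaces at a common point $(\gamma(0),\theta)$. By Theorem 2.5, $\psi_0$ generates an exponentially decaying solution $\psi$ of (1). Given a parameter direction $\vartheta$, choose vectors $(\zeta^\pm(0),\vartheta)$ tangent to $\mathcal W^\pm$. They generate solutions of

$$\dot\zeta=-\nabla^2L_\theta(\gamma)\zeta-Y,\qquad Y=\partial_\theta\nabla L_\theta(\gamma)\vartheta,$$

with $\zeta^\pm$ bounded for $\pm t\ge0$. Since $\frac d{dt}\langle\psi,\zeta^\pm\rangle=-\langle\psi,Y\rangle$, we have

$$\int_{\mathbb R}\langle\psi,Y\rangle\,dt=\langle\psi_0,\zeta^+(0)\rangle-\langle\psi_0,\zeta^-(0)\rangle=-\varpi(\vartheta)+\varpi(\vartheta)=0.$$

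By (13), $\psi_0=0$, and then $\varpi=0$. Thus $\mathcal W^-\cap\mathcal W^+$ is a manifold. At a regular value $\theta$ of its projection to $P$, the manifolds $W^u(q^-(\theta))$ and $W^s(q^+(\theta))$ are transversal. Sard's theorem completes the proof. ∎

Let $\nu_*$ be proper, and let $\mu$ be diffuse with support $S$. By Fubini's theorem, there is a label $z_0$ for which $S_0=\{x:(x,z_0)\in S\}$ has positive Lebesgue measure. Fix a penalty for which Lemma 3.2 holds for $\nu_*$ and $z_0$. Call a set $\Sigma\subset K$ *$\varepsilon$-dense* if every point of $S$ is at distance less than $\varepsilon$ from it.

*Claim.* There are an open neighbourhood $\mathcal U$ of $\nu_*$ and $\varepsilon>0$ with the following property. If $\nu\in\mathcal U$, then the critical points of $L_\nu$ are nondegenerate, and for each tangency of $L_\nu$ the gradient $\nabla_xM$ is nonzero at some point of every $\varepsilon$-dense set.

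Nondegeneracy persists near $\nu_*$, because all critical points lie in $Q$. If the rest were false, there would be measures $\nu_k\to\nu_*$, normalized tangencies of $L_{\nu_k}$, and $1/k$-dense sets on which $\nabla_xM_k$ vanishes. Lemma 3.3 would give a chain of $L_{\nu_*}$ with $\nabla_xM=0$ on $S$. The analytic map $\nabla_xM(\cdot,z_0)$ would then vanish on $S_0$, and hence on $\mathbb R^d$. This contradicts Lemma 3.5 and proves the claim.

Fix $t\in(0,1]$, $J$ and labels $z^1,\dots,z^J$. For $\theta=(x^1,\dots,x^J)\in(\operatorname{int}X)^J$ put

$$\nu(\theta)=(1-t)\nu_*+\frac tJ\sum_{j=1}^J\delta_{(x^j,z^j)}.$$

Let $P$ be the open set of those $\theta$ for which $\nu(\theta)\in\mathcal U$ and the $J$ examples are $\varepsilon$-dense. The integral in (13) is $\frac tJ\big(\nabla_xM(x^j,z^j)\big)_{j=1}^J$, which is nonzero by the claim. So $L_{\nu(\theta)}$ is Morse–Smale for almost every $\theta\in P$.

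Now draw the examples from $\mu$. Given the labels, the inputs have a density, and failure of the Morse–Smale property is a closed condition. Hence, for $\nu=(1-t)\nu_*+t\hat\mu_J$,

$$\mathbb P(L_\nu\text{ is not Morse–Smale})\le\mathbb P(\nu\notin\mathcal U)+\mathbb P(\text{the sample is not }\varepsilon\text{-dense}). \tag{14}$$

Cover $S$ by finitely many open balls of radius $\varepsilon/2$ centred in $S$. Each has positive $\mu$-measure, and a sample that meets all of them is $\varepsilon$-dense. So the last term in (14) is at most $Ce^{-cJ}$.

For (c), choose $t_0$ such that $(1-t)\nu_*+t\nu'\in\mathcal U$ for all $t\le t_0$ and all $\nu'\in\mathcal P$. The first term on the right of (14) then vanishes.

For (b), take $\nu_*=\mu$ and $t=1$. The set $\mathcal U$ contains a neighbourhood of $\mu$ defined by finitely many continuous test functions. By Hoeffding's inequality, $\mathbb P(\hat\mu_J\notin\mathcal U)\le Ce^{-cJ}$. The almost sure statement follows from the Borel–Cantelli lemma.

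For (a), openness was shown in Step 1. Diffuse measures are dense in $\mathcal P$, because each atom of a finitely supported measure can be spread over nearby inputs. Choose a countable dense family of diffuse measures. For almost every penalty, (b) holds for all of them. Since $\hat\mu_J\to\mu$ almost surely, each member of the family is a limit of Morse–Smale learning sequences. This proves (a).

### Step 6. Stability Under Numerics

Suppose that $L_\nu$ is Morse–Smale, and write $F=F_\nu$. This field is globally Lipschitz. For small $|h|$, the stage equations of the method therefore have a unique solution, which is smooth in $(h,w)$. For $s\in[0,1]$ put

$$f_{s,h}=(1-s)\phi_h+s\Psi_h\quad\text{on }\mathbb R^n.$$

Outside a fixed ball, both $\phi_h$ and $\Psi_h$ are multiplications by scalars that depend smoothly on $h$ and equal $1$ at $h=0$. Hence $f_{s,h}$ extends to $S^n$, smoothly in all variables. Moreover, $f_{s,0}=\mathrm{id}$ and $\partial_hf_{s,h}|_{h=0}=F$. So $f_{s,h}$ is a diffeomorphism for small $h$, and in local charts it equals $\mathrm{id}+hF+O(h^2)$ in the $C^1$ norm.

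Apply the usual Gronwall estimate for one-step methods to these maps and their derivatives. It gives $f_{s,h}^{\lceil1/h\rceil}\to\phi_1$ in $C^1$ as $h\to0^+$, uniformly in $s$. By Theorem 2.2, these iterates are Morse–Smale for all $s$ and all small $h$.

A diffeomorphism and its iterate have the same chain recurrent set, the same periodic points, and the same stable and unstable manifolds. Therefore $f_{s,h}$ itself is Morse–Smale. By Theorem 2.2, its conjugacy class is locally constant in $s$, and hence constant. Taking $s=0$ and $s=1$ proves (d1).

### Step 7. Robustness

The maps $\Psi_h^j$ and $\phi_T$ are Morse–Smale, so (d2) follows from Theorem 2.4.

For (d3), put $\Delta=h^p+\delta/h$, and define $\bar w(t)=\phi_{t-kh}(w^k)$ for $kh\le t<(k+1)h$. The local error of the method is $O(h^{p+1})$, so the jumps of $\bar w$ are at most $Ch\Delta$. Gronwall's inequality gives

$$|\bar w(j+s)-\phi_s(\bar w(j))|\le C\Delta,\qquad j=0,1,\dots,\quad0\le s\le1. \tag{15}$$

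Thus the points $\bar w(j)$, continued backwards by an exact orbit, form a $C\Delta$-pseudo-orbit of $\phi_1$. If $h_0$ is small, Theorem 2.4 provides an orbit $\phi_j(w^*)$ within $C\Delta$ of it. The spherical and Euclidean distances are comparable on bounded sets. Together with (15), this gives $|\bar w(t)-\phi_t(w^*)|\le C\Delta$ for all $t\ge0$. For small $h_0$ the solution $\phi_t(w^*)$ stays in $B(0,R+1)$, so it solves (3). This proves (d3) and completes the proof of Theorem 3.1. ∎

## 4 Practical Implications

Theorem 3.1 asks for one random choice before training: the rates and the anchor may be drawn from any distribution with a density. They can be arbitrarily small. The rates can be arbitrarily close to a common value, and the anchor can be a random initialization.

Part (b) then applies to sampled data, including data produced by adding bounded noise with a density to the inputs of a fixed training set. Part (c) applies to a given proper training set, even one with fewer examples than weights, once enough random examples of small total weight are appended. Part (d3) places no continuity requirement on the errors, so it covers rounding. For gradient descent with error at most $\delta$ per step, a computed sequence in the chosen ball follows an exact solution within $C(h+\delta/h)$ for all time, provided $h$ and $\delta/h$ are small.

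We next show that neither the penalty nor its anchor can be omitted. The degeneracy in (i) is well known (compare Fukumizu and Amari 2000). The invariant subspace in (ii) comes from a symmetry of the network, as do those studied by Şimşek et al. (2021).

**Proposition 4.1** *Let $\ell$ be the square error.*

(i) *For every network satisfying (A1) and every $\nu$, the function $E_\nu$ has a line of critical points, and no time-$T$ map of its gradient flow is shadowing.*

(ii) *Take two inputs, one hidden layer of two tanh neurons, and one output. Let $X$ contain $(0,0)$ and $(1,0)$, and let $Z$ contain $\pm1$. With $a=0$, there is a nonempty open set of pairs $(\Lambda,\nu)$ for which $L_\nu$ is not Morse–Smale.*

*Proof* (i) Give all links the weight zero, and set the output bias equal to the mean label. This is a critical point for all values of the hidden biases. For every $\delta>0$, some $\delta$-pseudo-orbit moves back and forth forever along a unit segment of such points. A solution tracing it within $1/3$ would be bounded and not convergent. This is impossible for an analytic gradient flow (Łojasiewicz 1984).

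(ii) Write $y=\sum_{i=1}^2c_i\tanh(u_i\cdot x+b_i)+\beta$. The subspace $V=\{u_2=0,\ b_2=c_2=0\}$ is invariant for all $\Lambda$ and $\nu$. Put

$$(m_1,m_2,m_0)=\int(y-z)\,(x_1,x_2,1)\,d\nu.$$

At a point where all weights of neuron $i$ vanish, their block of the Hessian splits off. It has at most one nonpositive eigenvalue, and its smallest eigenvalue has the sign of

$$\lambda_{c_i}-\frac{m_1^2}{\lambda_{u_{i1}}}-\frac{m_2^2}{\lambda_{u_{i2}}}-\frac{m_0^2}{\lambda_{b_i}}. \tag{16}$$

Let $\nu_*$ consist of the two examples $((1,0),1)$ and $((0,0),-1)$. The origin is critical, and there $(m_1,m_2,m_0)=(-\frac12,0,0)$. Choose the rates so that $\lambda_{c_1}\lambda_{u_{11}}<\frac14<\lambda_{c_2}\lambda_{u_{21}}$. Then the origin is nondegenerate of index one, and its unstable curve lies in $V$.

Every other critical point in $V$ has $m_0\ne0$. Indeed, suppose that $m_0=0$. The equation for $\beta$ gives $\beta=0$, and therefore $c_1(\tanh(u_{11}+b_1)+\tanh b_1)=0$. If $c_1=0$, the remaining equations give the origin. If $c_1\ne0$, then $u_{11}+b_1=-b_1$, and the equation for $b_1$ reads $c_1\tanh'(b_1)m_0+\lambda_{b_1}b_1=0$. Hence $b_1=u_{11}=0$, and the equation for $c_1$ gives $c_1=0$, a contradiction.

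These other critical points form a compact set which does not depend on $\lambda_{b_2}$. So we can take $\lambda_{b_2}$ small enough that (16), with $i=2$, is negative at all of them.

For nearby $(\Lambda,\nu)$, the origin continues to a critical point of index one whose unstable curve lies in $V$. Every other critical point in $V$ still has a negative Hessian eigenvalue. If all critical points are nondegenerate, a branch of this curve is therefore contained in a stable manifold of positive codimension. Such an intersection is not transversal. ∎

By (i), the error function of such a network is outside the open and dense set used by Bielecki and Ombach (2011) as soon as their unmodified ball contains a segment of this line. By (ii), parts (a) and (b) of Theorem 3.1 become false if the anchor is fixed at zero, even with generic rates.

## 5 Concluding Remarks

For networks with at least two inputs and analytic saturating activations, stability under numerics and robustness are generic within the class of perceptron learning processes with anchored weight decay. Only the training data and the $2n$ parameters of the penalty are varied. The mechanism is formula (12): the terminal saddle of a nontransversal connection produces a term in the Melnikov function which the rest of the connection cannot cancel.

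The constants in Theorem 3.1 come from compactness and are not explicit. We have not proved that almost every learning sequence of a prescribed length is Morse–Smale, nor that a single common decay rate suffices. Networks with one input or with unbounded activations are not covered. Inverse shadowing for discontinuous methods, which Bielecki and Ombach left open, is not settled here.
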